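# A Short Proof of the Maximum Principle for Dirichlet Boundary Control Problems of Parabolic Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Gozzi and Tessitore on semilinear parabolic problems with Dirichlet boundary control, namely the Maximum Principle together with the inclusion of the co-state in the superdifferential of the value function. The hypotheses are theirs: the nonlinearity is Lipschitz, the data are differentiable in the state, and the running cost is convex and coercive in the control. Both conclusions come from one expansion of the cost. We also show by an example that their uniqueness theorem for the Hamiltonian system with initial data fails under its stated abstract hypotheses.

**Key words:** Boundary control, parabolic equations, maximum principle, co-state inclusion, Hamiltonian systems

**AMS Subject Classifications:** 49K20, 49K27, 35K90

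## 1 Introduction

We consider the problem of minimizing

$$J(t_0,x_0;\gamma)=\int_{t_0}^T L(t,x(t),\gamma(t))\,dt+\phi(x(T)) \tag{1.1}$$

over square integrable controls $\gamma$, where $x$ is the mild solution of

$$x'(t)+Ax(t)+F(x(t))=A^\beta B\gamma(t),\qquad x(t_0)=x_0. \tag{1.2}$$

The state and the control take values in real Hilbert spaces $X$ and $U$. The operator $A$ is positive and self-adjoint, $B$ is bounded, $F$ is Lipschitz, and $\frac34<\beta<1$. The model case is a semilinear heat equation controlled through its Dirichlet datum. For such $\beta$, a trajectory may be unbounded in $X$.

The main theorem of Gozzi and Tessitore [6, Theorem 3.2] says that the co-state of an optimal pair satisfies the Maximum Principle and belongs to the superdifferential of the value function. Our aim is to prove it in a simpler way, under the same assumptions, which are (2.1), (2.4) and (3.1) below.

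The proof in [6] uses dynamic programming. It first bounds optimal controls by truncation. It then proves that the value function is Lipschitz in negative norms and satisfies a Hamilton–Jacobi inequality. Next it differentiates the flow in the initial state and the initial time to obtain a test function. Finally it removes a regularity assumption on $x_0$ by approximation.

Pontryagin principles for parabolic boundary problems under other hypotheses are proved in [1], [12] and [14]. Among abstract variational proofs, Faggian [5] treats linear equations with convex costs, and relates the co-state to the value function. Guatteri [7] treats stochastic semilinear equations by linearizing the state equation, under an assumption that corresponds to $\beta<\frac12$. The recent increment formula of [4] concerns bounded control operators and rests on differentiating the flow.

Our argument starts from a simple observation. However irregular two trajectories may be, *their difference is continuous in $X$ if their controls differ by a bounded function*. Pairing this difference with the co-state gives an expansion of the cost (Lemma 3.2). Varying the control in it gives the Maximum Principle, and varying the initial state gives the co-state inclusion. Continuity of the optimal trajectory on $[t_0,T)$ is deduced from the minimum condition, instead of being needed to prove it. We do not differentiate the flow or solve a linearized state equation, and we use no regularity of the value function and no result of [6].

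The individual devices are classical. Expanding the cost increment by means of the co-state goes back to Rozonoer [13]. Convex variations are standard [9], and comparison controls at bounded distance from the optimal one are used, for instance, in [3]. The adjoint equation is treated as an integral equation in [14], and singular kernels are iterated in [8, §7.1]. Our contribution is to combine these so that no preliminary regularity theory is required.

In §2 we state the assumptions, and §3 contains the whole proof. In §4, which is independent of that proof, we give a counterexample to the other principal statement of [6], the uniqueness theorem [6, Theorem 4.2].

## 2 Preliminaries

Norms and scalar products in $X$ and $U$ are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The letter $C$ denotes constants that may change from line to line. We fix $T>0$ and assume:

$$\begin{array}{ll}
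(i)& A=A^*\ge\omega>0,\text{ and }D(A)\text{ is densely and compactly embedded in }X;\\
(ii)& F:X\to X\text{ is Lipschitz continuous};\\
(iii)& \beta\in(\frac34,1),\text{ and }B\in\mathcal L(U;D(A^\rho))\text{ for some }\rho>0.
\end{array}\tag{2.1}$$

Then $X$ is separable, and the spectral theorem gives

$$\|A^\theta e^{-tA}\|\le t^{-\theta},\qquad t>0,\quad 0\le\theta\le1. \tag{2.2}$$

We use Young's convolution inequality, and the continuity of the convolution of an $L^1$ function with an $L^\infty$ function, or of two $L^2$ functions.

For $x_0\in X$ and $\gamma\in L^2(t_0,T;U)$, the mild solution $x=x(\cdot;t_0,x_0,\gamma)$ of (1.2) is defined by

$$x(t)=e^{-(t-t_0)A}x_0-\int_{t_0}^t e^{-(t-s)A}F(x(s))\,ds+\int_{t_0}^t A^\beta e^{-(t-s)A}B\gamma(s)\,ds. \tag{2.3}$$

The last term is in $L^2(t_0,T;X)$ by (2.2) and Young's inequality. Picard iteration therefore gives a unique solution in that space.

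Let $V$ be the completion of $X$ for the norm $|A^{\frac12-\beta}\cdot|$. We may suppose $\rho\le\frac12$. Since $\|A^{\frac12}e^{-tA}B\|\le Ct^{\rho-\frac12}$ is square integrable on $(0,T)$, formula (2.3) defines $x\in C([t_0,T];V)$. Pointwise values always refer to this representative. If $x(\tau)\in X$, the semigroup law shows that $x=x(\cdot;\tau,x(\tau),\gamma)$ on $[\tau,T]$.

On the costs we assume, for some $C_L,\lambda_0>0$ and $\lambda_1\in\mathbb R$:

$$\begin{array}{ll}
(i)& L\in C([0,T]\times X\times U),\text{ and }L(t,x,\cdot)\text{ is strictly convex};\\
(ii)& |L(t,x,u)-L(t,y,u)|\le C_L(1+|x|+|y|)|x-y|;\\
(iii)& L(t,x,u)\ge\lambda_0|u|^2+\lambda_1\ \text{ and }\ L(t,x,u)-L(t,x,0)\ge\lambda_0|u|^2+\lambda_1;\\
(iv)& \phi:X\to\mathbb R\text{ is bounded below, and is Lipschitz for the norm of }V\\
&\text{on sets that are bounded in that norm.}
\end{array}\tag{2.4}$$

By (iv), $\phi$ extends continuously to $V$, which gives a meaning to $\phi(x(T))$. Thus $J$ takes values in $(-\infty,+\infty]$, and it is finite for $\gamma=0$. The value function and the Hamiltonian are

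$$v(t_0,x_0)=\inf_{\gamma\in L^2(t_0,T;U)}J(t_0,x_0;\gamma),\qquad H(t,x,q)=\sup_{u\in U}\,[-\langle Bu,q\rangle-L(t,x,u)],$$

with $v(T,\cdot)=\phi$. The superdifferential $D_x^+v(t,y)$ is the set of $p\in X$ such that

$$v(t,y+\xi)\le v(t,y)+\langle p,\xi\rangle+o(|\xi|)\qquad\text{as }\xi\to0\text{ in }X.$$

At $t=T$ this definition makes sense for all $y\in V$. We need this case because a terminal state may lie outside $X$.

## 3 Necessary Conditions

We now add the differentiability assumptions of [6]:

$$\begin{array}{ll}
(i)& F\text{ and }\phi\text{ are continuously Fréchet differentiable};\\
(ii)& L\text{ is continuously Fréchet differentiable with respect to }x;\\
(iii)& D\phi(A^{\beta-\frac12}\cdot)\text{ is continuous on }X.
\end{array}\tag{3.1}$$

Condition (iii) means that $D\phi$ extends to a continuous map $V\to X$. For $z\in X$, the identity $\phi(y+z)-\phi(y)=\int_0^1\langle D\phi(y+sz),z\rangle\,ds$ extends by density from $y\in X$ to $y\in V$. Hence, for each $y\in V$,

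$$\phi(y+z)=\phi(y)+\langle D\phi(y),z\rangle+o(|z|)\qquad\text{as }z\to0\text{ in }X. \tag{3.2}$$

Moreover $DF$ is bounded and $|D_xL(t,x,u)|\le C(1+|x|)$.

Let $\{\bar\gamma,\bar x\}$ be an optimal pair starting at $(t_0,x_0)$, and put $p_T=D\phi(\bar x(T))$. Its *co-state* $\bar p$ is the mild solution of

$$p'=Ap+[DF(\bar x)]^*p-D_xL(t,\bar x,\bar\gamma),\qquad p(T)=p_T.$$

In other words,

$$\begin{aligned}
\bar p(t)&=e^{-(T-t)A}p_T+\int_t^Te^{-(s-t)A}g(s)\,ds,\\
g(s)&=D_xL(s,\bar x(s),\bar\gamma(s))-[DF(\bar x(s))]^*\bar p(s).
\end{aligned}\tag{3.3}$$

Picard iteration gives a unique solution $\bar p\in C([t_0,T];X)$. Then $|g|\le C(1+|\bar x|)$, so (2.2) and Young's inequality give $A^\beta\bar p\in L^1(t_0,T;X)$.

**Theorem 3.1** *Assume (2.1), (2.4) and (3.1). Let $\{\bar\gamma,\bar x\}$ be an optimal pair starting at $(t_0,x_0)\in[0,T]\times X$, with co-state $\bar p$. Then $\bar x$ and $A^\beta\bar p$ belong to $C([t_0,T);X)$, and*

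$$\bar p(t)\in D_x^+v(t,\bar x(t))\qquad\text{for every }t\in[t_0,T]. \tag{3.4}$$

*Moreover, at every Lebesgue point $t<T$ of $\bar\gamma$, and hence almost everywhere,*

$$-\langle B\bar\gamma(t),A^\beta\bar p(t)\rangle-L(t,\bar x(t),\bar\gamma(t))=H(t,\bar x(t),A^\beta\bar p(t)). \tag{3.5}$$

The proof rests on one lemma. Set

$$h(t,y,u)=L(t,y,u)+\langle Bu,A^\beta\bar p(t)\rangle,$$

so that (3.5) says that $\bar\gamma(t)$ minimizes $h(t,\bar x(t),\cdot)$.

**Lemma 3.2** *In the setting of Theorem 3.1, fix $\tau\in[t_0,T)$ with $\bar x(\tau)\in X$. For $\xi\in X$ and $w\in L^\infty(\tau,T;U)$, put*

$$\delta=|\xi|+\|w\|_\infty,\qquad\gamma=\bar\gamma+w,\qquad x=x(\cdot;\tau,\bar x(\tau)+\xi,\gamma).$$

*Then $z=x-\bar x$ belongs to $C([\tau,T];X)$, and $\|z\|_\infty\le C\delta$. Furthermore, as $\delta\to0$,*

$$\begin{aligned}
&J(\tau,\bar x(\tau)+\xi;\gamma)-J(\tau,\bar x(\tau);\bar\gamma)\\
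&\qquad=\langle\bar p(\tau),\xi\rangle+\int_\tau^T\big[h(t,x(t),\gamma(t))-h(t,x(t),\bar\gamma(t))\big]\,dt+o(\delta),
\end{aligned}\tag{3.6}$$

*where the two sides may both be $+\infty$.*

**Proof:** Put $f=F(\bar x)-F(x)$, so that $|f|\le C|z|$. Subtracting the two state equations gives

$$z(t)=e^{-(t-\tau)A}\xi+\int_\tau^te^{-(t-s)A}f(s)\,ds+\int_\tau^tA^\beta e^{-(t-s)A}Bw(s)\,ds. \tag{3.7}$$

Each term is continuous in $X$. The last is bounded by $C\|w\|_\infty$, because $t^{-\beta}$ is integrable. Gronwall's inequality yields $\|z\|_\infty\le C\delta$.

Insert (3.7) in the left side of the next identity, exchange the integrals, and use (3.3). The integrals converge absolutely by (2.2), and we obtain

$$\langle p_T,z(T)\rangle+\int_\tau^T\langle g,z\rangle\,dt=\langle\bar p(\tau),\xi\rangle+\int_\tau^T\big[\langle\bar p,f\rangle+\langle A^\beta\bar p,Bw\rangle\big]\,dt. \tag{3.8}$$

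By definition, $g(t)$ is the gradient at $\bar x(t)$ of the function $y\mapsto L(t,y,\bar\gamma(t))-\langle\bar p(t),F(y)\rangle$. Therefore

$$L(t,x,\bar\gamma)-L(t,\bar x,\bar\gamma)=\langle g,z\rangle-\langle\bar p,f\rangle+r(t),$$

where $r(t)=o(\delta)$ for a.e. $t$. By (2.4)(ii) and the Lipschitz continuity of $F$, we also have $|r(t)|\le C(1+|\bar x(t)|)\delta$ for $\delta\le1$. Dominated convergence, applied along any sequence of perturbations with $\delta\to0$, gives $\int_\tau^Tr\,dt=o(\delta)$. Together with (3.2), this shows that the left side of (3.6) equals

$$\int_\tau^T\big[L(t,x,\gamma)-L(t,x,\bar\gamma)\big]\,dt+\int_\tau^T\big[\langle g,z\rangle-\langle\bar p,f\rangle\big]\,dt+\langle p_T,z(T)\rangle+o(\delta).$$

Substituting (3.8) gives (3.6). ∎

**Proof of Theorem 3.1:** At $t=T$, inclusion (3.4) follows from (3.2). We may therefore assume $t_0<T$. There are three steps.

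**Step I** (Variation of the control). Fix $u\in U$ and a measurable set $E\subset[t_0,T]$ on which $\bar\gamma$ is bounded. Apply the lemma with

$$\tau=t_0,\qquad\xi=0,\qquad w=\varepsilon\mathbf 1_E\,(u-\bar\gamma),\qquad0<\varepsilon<1,$$

and call the trajectory $x_\varepsilon$. Here $\delta\le C\varepsilon$. Optimality and the convexity of $h$ in its last variable give

$$0\le\varepsilon\int_E\big[h(t,x_\varepsilon(t),u)-h(t,x_\varepsilon(t),\bar\gamma(t))\big]\,dt+o(\varepsilon).$$

By (2.4)(ii), replacing $x_\varepsilon$ with $\bar x$ changes the integral by $O(\varepsilon)$. Divide by $\varepsilon$ and let $\varepsilon\to0$. The function $h(t,\bar x(t),u)-h(t,\bar x(t),\bar\gamma(t))$, which is integrable, then has a nonnegative integral over every such $E$. Hence, for each $u\in U$,

$$h(t,\bar x(t),\bar\gamma(t))\le h(t,\bar x(t),u)\qquad\text{for a.e. }t. \tag{3.9}$$

**Step II** (Continuity and the Maximum Principle). Taking $u=0$ in (3.9) and using (2.4)(iii), we find $\lambda_0|\bar\gamma|^2+\lambda_1\le C|\bar\gamma|\,|A^\beta\bar p|$. Thus, almost everywhere,

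$$|\bar\gamma|+|F(\bar x)|+|g|\le Cm,\qquad\text{where }m=1+|\bar x|+|A^\beta\bar p|\in L^1(t_0,T). \tag{3.10}$$

Equations (2.3) and (3.3) now give

$$m\le C(a+Km),\qquad a(t)=(T-t)^{-\beta},\qquad(Km)(t)=\int_{t_0}^T|t-s|^{-\beta}m(s)\,ds. \tag{3.11}$$

The substitution $T-s=(T-t)\sigma$ shows that

$$(Ka)(t)\le(T-t)^{1-2\beta}\int_0^\infty|1-\sigma|^{-\beta}\sigma^{-\beta}\,d\sigma\le Ca(t),$$

the integral being finite because $\frac12<\beta<1$.

Choose an integer $N>1/(1-\beta)$. Then $|t|^{-\beta}\in L^{N/(N-1)}(-T,T)$. By Young's inequality, each application of $K$ lowers the reciprocal of the Lebesgue exponent by $1/N$, so $K^N$ maps $L^1$ into $L^\infty$. Iterating (3.11), we conclude that

$$m\le C(a+K^Nm)\le Ca.$$

By (3.10), the integrable functions $\bar\gamma$, $F(\bar x)$ and $g$ are therefore essentially bounded on compact subsets of $[t_0,T)$. In (2.3) and (3.3), split each of them into a bounded part and a part supported near $T$. The bounded part is convolved with an integrable kernel. At earlier times the other part either does not enter or meets a smooth kernel. It follows that $\bar x$ and $A^\beta\bar p$ belong to $C([t_0,T);X)$.

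Now let $t<T$ be a Lebesgue point of $\bar\gamma$, and let $u\in U$. There are times $t_n\to t$, outside the exceptional set in (3.9), such that $\bar\gamma(t_n)\to\bar\gamma(t)$. By continuity, the inequality in (3.9) holds at $t$. Since $u$ was arbitrary, (3.5) follows.

**Step III** (Variation of the initial state). Let $\tau\in[t_0,T)$. By Step II, $\bar x(\tau)\in X$. The restriction of $\bar\gamma$ to $[\tau,T]$ is optimal at $(\tau,\bar x(\tau))$, since a better control could be joined to $\bar\gamma|_{[t_0,\tau)}$ to lower the total cost. The lemma with $w=0$ then gives

$$\begin{aligned}
v(\tau,\bar x(\tau)+\xi)-v(\tau,\bar x(\tau))&\le J(\tau,\bar x(\tau)+\xi;\bar\gamma)-J(\tau,\bar x(\tau);\bar\gamma)\\
&=\langle\bar p(\tau),\xi\rangle+o(|\xi|).
\end{aligned}$$

This is (3.4). ∎

**Remark 3.3** Suppose in addition that $H(t,\cdot,\cdot)$ is Gâteaux differentiable at $(\bar x(t),A^\beta\bar p(t))$ for a.e. $t$. The nonnegative function

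$$(y,q)\mapsto H(t,y,q)+\langle B\bar\gamma(t),q\rangle+L(t,y,\bar\gamma(t))$$

vanishes at that point by (3.5). So $D_qH=-B\bar\gamma$ and $D_xH=-D_xL$ there, and $(\bar x,\bar p)$ is a mild solution of the Hamiltonian system

$$x'=-Ax-F(x)-A^\beta D_qH(t,x,A^\beta p),\qquad p'=Ap+[DF(x)]^*p+D_xH(t,x,A^\beta p).$$

## 4 Sufficient Conditions

For $F=0$ and $y=A^{-\beta}x$, the Hamiltonian system with initial data is

$$\begin{cases}
y'=-Ay-D_qH(t,A^\beta y,A^\beta p),& y(0)=y_0,\\
p'=Ap+D_xH(t,A^\beta y,A^\beta p),& p(0)=p_0.
\end{cases}\tag{4.1}$$

Let $D_x^*v(t,x)$ denote the set of weak limits of Fréchet gradients $D_xv(t,x_n)$ with $x_n\to x$. Assume (2.1), (2.4) and (3.1), and assume that $D_xH$ and $D_qH$ are globally Lipschitz in $(x,q)$, uniformly in $t$. Theorem 4.2 of [6] asserts that, for $y_0\in D(A^{1/2})$ and $p_0\in D_x^*v(0,y_0)$, system (4.1) has a unique solution with

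$$y,p\in C([0,T];D(A^{1/2}))\cap L^2(0,T;D(A))\cap W^{1,2}(0,T;X).$$

This uniqueness is used there as a sufficient condition for optimality. It can fail.

**Theorem 4.1** *For every $\beta\in(\frac34,1)$ there are $T>0$ and data satisfying all the assumptions just listed, with $F=0$, $\phi=0$ and $0\in D_x^*v(0,0)$, such that (4.1) with $y_0=p_0=0$ has two solutions with $y,p\in C([0,T];D(A))\cap C^1([0,T];X)$. One of them is zero, and the other gives a trajectory that is not optimal.*

We build a curve that passes through successively higher eigenvectors as $t\downarrow0$, and then fit a cost to it. Passing from mode to mode is the idea behind the non-uniqueness examples of Pliś [11] and Miller [10]; see [2] for a recent account.

**Proof:** Let $X=U=\ell^2$, with orthonormal basis $(e_n)_{n\ge1}$. Set $Ae_n=n^2e_n$ and $B=A^{\frac34-\beta}$. Then (2.1) holds, and $A^\beta B=A^{3/4}$.

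**Step I** (The curve). Take a smooth function $\chi$ that is positive on $(-1,1)$ and zero elsewhere. For $r\ge2$, put $e(r)=\sum_n\chi(r-n)e_n$. Only indices with $|n-r|<1$ occur. Writing $\asymp$ for two-sided bounds with positive constants, we thus have

$$|A^{3/4}e(r)|\asymp r^{3/2},\qquad|e'(r)|\le C,\qquad|(r^2-A)e(r)|\le Cr.$$

For $0<t\le\frac12$, define

$$\mu(t)=\exp(-t^{-5}/5),\qquad p(t)=\mu(t)\,e(t^{-3}),\qquad\gamma(t)=-A^{3/4}p(t),$$

and set $p(0)=\gamma(0)=0$. Both $p$ and $\gamma$ are $C^1$ on $[0,\frac12]$ with values in $D(A)$. Since $\mu'=t^{-6}\mu$,

$$|p'-Ap|\le Ct^{-4}\mu,\qquad|\gamma|\asymp t^{-9/2}\mu.$$

Let $y(t)=\int_0^te^{-(t-s)A}B\gamma(s)\,ds$ and $x=A^\beta y$. Then $y$ has the required regularity, and $y'=-Ay+B\gamma$. The function $t^{-9/2}\mu$ increases on $(0,\frac12]$, so (2.2) gives $|x(t)|\le Ct^{1/4}|\gamma(t)|$. With $k=Ap-p'-x$, we obtain

$$|x(t)|+|k(t)|\le Ct^{1/4}|\gamma(t)|. \tag{4.2}$$

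**Step II** (The cost). Take a smooth function $\eta$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define

$$L(t,\xi,u)=\tfrac12|\xi|^2+\tfrac12|u|^2+\ell(t,\xi,u),\qquad
\ell(t,\xi,u)=\langle k(t),\xi\rangle\,\eta\!\left(\frac{|\xi|^2+|u-\gamma(t)|^2}{|\gamma(t)|^2}\right),$$

with $\ell(0,\cdot,\cdot)=0$. By scaling, the derivatives in $(\xi,u)$ satisfy

$$\|D^j\ell\|\le C|k(t)|\,|\gamma(t)|^{1-j},\qquad j=0,1,2.$$

In particular, $\ell$ and $D\ell$ are bounded and jointly continuous, including at $t=0$. By (4.2), we can fix $T\le\frac12$ so small that $\|D^2\ell\|\le\frac12$ and $|x(t)|<\frac12|\gamma(t)|$ for $0<t\le T$.

The Hessian of $L(t,\cdot,\cdot)$ then lies between $\frac12I$ and $\frac32I$. Also, $\ell(t,\cdot,\cdot)$ vanishes near $u=0$. Consequently

$$L(t,\xi,u)\ge L(t,\xi,0)+\tfrac14|u|^2=\tfrac12|\xi|^2+\tfrac14|u|^2,\qquad|D_\xi L|\le|\xi|+C.$$

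This verifies (2.4) and (3.1).

The maximizer $u^*$ in the definition of $H(t,\xi,q)$ is the unique solution of

$$u=-Bq-D_u\ell(t,\xi,u). \tag{4.3}$$

The right side is a $\frac12$-contraction in $u$, so $u^*$ is Lipschitz in $(\xi,q)$, uniformly in $t$. The same is therefore true of

$$D_qH=-Bu^*,\qquad D_xH=-D_\xi L(t,\xi,u^*).$$

Finally, $0\le v(0,\xi)\le J(0,\xi;0)\le\frac T2|\xi|^2$. Hence $D_xv(0,0)=0$, and so $0\in D_x^*v(0,0)$.

**Step III** (The two solutions). At $(\xi,q)=(0,0)$ we have $u^*=0$ and $D_xH=D_qH=0$. So the zero pair solves (4.1).

For $t>0$, we have $\ell(t,\xi,u)=\langle k(t),\xi\rangle$ near $(x(t),\gamma(t))$. Since $-BA^\beta p=\gamma$, equation (4.3) shows that $u^*=\gamma(t)$ at $(\xi,q)=(x(t),A^\beta p(t))$. At that point,

$$D_qH=-B\gamma,\qquad D_xH=-x-k=p'-Ap.$$

Thus $(y,p)$ also solves (4.1). Since $B\gamma\ne0$, the trajectory $x$ is not identically zero. Its cost is positive, whereas $v(0,0)=0$. ∎

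**Remark 4.2** The proof in [6] uses, after its formula (4.8), the interpolation inequality $|A^\beta z|\le\sigma|A^\theta z|+C_\sigma|z|$ with $\beta<\theta\le1$ and $C_\sigma=C_1/\sigma$. Testing on the eigenvectors above shows that the best constant has order $\sigma^{-\beta/(\theta-\beta)}$ as $\sigma\downarrow0$. This exponent exceeds $1$ in absolute value when $\beta>\frac12$. Our example concerns the abstract theorem, and does not decide uniqueness when $B$ is the particular operator arising from a Dirichlet map.
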